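# Does Clipped ADMM Converge? Exact Solutions for Real-Valued Losses and Divergence under Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private ADMM is implemented by clipping the update of each user, but it is analyzed without clipping. Unlike gradient clipping, this operation does not move the fixed points. We ask whether the clipped algorithm still reaches them when all users participate. For real-valued convex losses it does, for every threshold, penalty parameter and step size in $(0,1)$, with no assumption on smoothness or heterogeneity. In the absence of noise, clipping switches off permanently after a number of iterations that does not depend on the dimension. If the losses may encode constraints, the answer changes. We construct a convex problem with four users on which ADMM converges while clipped ADMM escapes to infinity. We also prove a utility bound for clipped noisy iterations of contractive operators, which contains no clipping bias.

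## 1 Introduction

Differentially private optimization requires a bound on the influence of each user, and this bound is usually enforced by clipping. For gradient methods, clipping has a well-known cost. Clipped local gradients need not sum to zero at the optimum, so the algorithm can settle at a wrong point even without noise (Chen et al., 2020; Koloskova et al., 2023).

Cyffers, Bellet and Basu (2023) derive private versions of the Alternating Direction Method of Multipliers (ADMM) from a noisy fixed-point iteration. Their theory concerns unclipped updates. In a final remark and in their experiments, they clip the difference $x_i-z$ between the local and global models. This difference is one block of the fixed-point residual, and *every* block vanishes at a fixed point. Clipped ADMM therefore has exactly the fixed points of ADMM. However, the blocks are now rescaled by different, state-dependent factors, and the theory of averaged operators no longer applies. This raises the question studied here: *does clipped ADMM converge?*

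We first consider blockwise clipping of a general fixed-point iteration. A Huber function of the residual decreases along the noiseless iterates, which leads to a utility bound for contractive operators at any noise level (Theorem 1). This does not settle the convex case, because a decreasing residual need not tend to zero.

Our two main results address that case. With real-valued convex losses and any convex regularizer, clipped ADMM converges to an exact minimizer (Theorem 2). This covers the Lasso, support vector machines and logistic regression. With linear constraints held by the users, it can diverge for any choice of its parameters (Theorem 3). The distinction between losses and constraints, which is immaterial for ordinary ADMM, thus matters once updates are clipped.

## 2 Related Work

**Clipping bias.** Existing remedies add error feedback to a gradient method. They include Clip21 (Khirirat et al., 2023), DiceSGD (Zhang et al., 2023), and later methods using momentum or smoothed normalization (Islamov et al., 2025; Shulgin et al., 2025). Their analyses allow non-convex losses but require smoothness. The closest result to Theorem 2 is that of Khirirat et al., from whom we take the goal of showing that clipping stops after finitely many steps. For a threshold $C$, they obtain this in $O(1/C)$ steps, with a step size that is $O(C^2)$ and depends on the smoothness constants. We need convexity and $O(1/C^2)$ steps for a fixed ratio of initial residual to threshold. In exchange, we allow non-smooth losses and regularizers, and no parameter has to be adapted to $C$ or to the losses.

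**Nonlinear preconditioning.** Blockwise clipping is the gradient of a convex function, so it is a dual space preconditioner in the spirit of Maddison et al. (2021). For monotone operators, Luque proved convergence under direction-preserving preconditioners and gave non-convergent examples preconditioned by rotations (see Laude and Patrinos, 2023, Section 4.1). Laude and Patrinos treat gradients of Legendre functions and obtain convergence along subsequences from a monotonicity property in the dual space. Our Lemma 1 adapts that idea. Theorem 3 shows that, for the Huber function, the iterates need not have any convergent subsequence.

**ADMM.** The utility theorem of Cyffers et al. (2023) can absorb clipping as an additive error, but that error then remains in the bound. Chan et al. (2023) study privacy amplification for a gradient variant of ADMM. The divergence example of Chen et al. (2016) concerns a three-block splitting, whereas ours uses the standard two-block splitting. We know of no earlier convergence or divergence theorem for ADMM with clipped residuals.

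## 3 Background

### 3.1 Fixed-Point Iterations

Let $R$ be a $\tau$-Lipschitz operator on $(\mathbb R^p)^n$. It is *non-expansive* if $\tau\le1$ and *contractive* if $\tau<1$. We call $F=(I-R)/2$ its *residual*. If $R$ is non-expansive and has a fixed point, the Krasnosel'skii–Mann theorem states that $u_{k+1}=u_k-2\lambda F(u_k)$ converges to a fixed point for every $\lambda\in(0,1)$ (Bauschke and Combettes, 2011).

### 3.2 ADMM for Consensus

Given closed proper convex functions $f_1,\dots,f_n,r$ on $\mathbb R^p$, consider
$$\min_z\ \frac1n\sum_{i=1}^n f_i(z)+r(z).\tag{1}$$
For $\gamma>0$ and $u=(u_1,\dots,u_n)$ with mean $\bar u$, let
$$z=\operatorname{prox}_{\gamma r}(\bar u),\qquad x_i=\operatorname{prox}_{\gamma f_i}(2z-u_i),\qquad F(u)_i=y_i=z-x_i.\tag{2}$$
Then $R=I-2F$ is non-expansive (Lions and Mercier, 1979), and the associated iteration is ADMM. The vectors $g_i=2z-u_i-x_i\in\gamma\partial f_i(x_i)$ and $s=\bar u-z\in\gamma\partial r(z)$ satisfy
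$$z=u_i+g_i-y_i,\qquad \sum_i g_i+ns=\sum_i y_i.\tag{3}$$
Hence each fixed point $u^*$ yields a minimizer $z^*$ of (1). Conversely, if the $f_i$ are real-valued and (1) has a minimizer, the subdifferential sum rule provides a fixed point.

### 3.3 Clipping

For $C>0$, define $\operatorname{Clip}(y)_i=y_i/\max(1,\|y_i\|/C)$. This 1-Lipschitz map is the gradient of the convex Huber function
$$H(y)=\sum_i h_C(\|y_i\|),\qquad h_C(t)=\begin{cases}t^2/2&\text{if }t\le C,\\ Ct-C^2/2&\text{if }t>C.\end{cases}$$
We say that user $i$ is *clipped* when $\|y_i\|>C$.

## 4 A General Clipped Fixed-Point Iteration

### 4.1 Clipped Noisy Iteration

For $\lambda\in(0,1)$ and independent $\eta_k\sim\mathcal N(0,\sigma^2I)$, we study
$$u_{k+1}=u_k-2\lambda\operatorname{Clip}(F(u_k))+\lambda\eta_{k+1}.\tag{4}$$
With $F$ given by (2), this is the clipped ADMM of Cyffers et al. (2023). Each user's update has sensitivity $4\lambda C$. By the Gaussian mechanism and composition (Mironov, 2017), $K$ iterations satisfy $(\alpha,8\alpha KC^2/\sigma^2)$-Rényi differential privacy in the local model, whatever the losses.

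We write $y_k=F(u_k)$ and $H_k=H(y_k)$.

**Lemma 1 (Descent of the residual).** *Let $R$ be $\tau$-Lipschitz with $\tau\le1$. For any $v,w$, set $v^+=v-2\lambda w$ and $\Delta=F(v^+)-F(v)$. Then*
$$H(F(v^+))\le H(F(v))-\frac{1-\lambda}{2\lambda}\|\Delta\|^2-\frac{\lambda(1-\tau^2)}2\|w\|^2+\langle\operatorname{Clip}(F(v))-w,\Delta\rangle .$$
*In particular, when $\sigma=0$,*
$$\|y_{k+1}-y_k\|^2\le\frac{2\lambda}{1-\lambda}(H_k-H_{k+1}).\tag{5}$$

### 4.2 Utility Analysis

We begin with contractive operators, the setting of the utility analysis of Cyffers et al. Lemma 1 and the next theorem are proved in Appendix A.

**Theorem 1 (Utility of clipped noisy iterations).** *Let $R$ be $\tau$-contractive with fixed point $u^*$. For all $C>0$, $\sigma\ge0$ and $\lambda\in(0,1)$, the iterates (4) satisfy*
$$\frac1K\sum_{k=0}^{K-1}\mathbb E\min\Big\{C^2,\frac{(1-\tau)^2}{4}\|u_k-u^*\|^2\Big\}\le\frac{4H_0}{\lambda(1-\tau^2)K}+\frac{5\lambda\,np\,\sigma^2}{(1-\lambda)(1-\tau^2)}.$$

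**Remark 1.** For fixed $C$ and $\sigma$, taking $\lambda=K^{-1/2}$ sends the bound to zero, even when the noise is much larger than the threshold. This is the sense in which clipping causes no bias. Under a fixed privacy budget $\sigma$ grows with $K$, and we do not claim an improved privacy-utility rate.

## 5 Clipped ADMM

We now drop contractivity. To isolate the effect of clipping, we set $\sigma=0$.

### 5.1 Convergence for Real-Valued Losses

**Theorem 2 (Convergence of clipped ADMM).** *Fix $\lambda\in(0,1)$, $\gamma,C>0$ and $u_0$. Let $u^*$ be a fixed point, with minimizer $z^*$, and set*
$$D=\|u_0-u^*\|,\qquad G=C+\sum_i\|y_{0,i}\|.$$
*Assume that each $f_i$ is finite and $L$-Lipschitz on the closed ball of radius $2G$ around $z^*$. Then no user is ever clipped after*
$$K_0=O\Big(\Big(1+\frac{D+\gamma L}{C}\Big)^2\Big)$$
*iterations, where the constant depends only on $n$, $\lambda$ and $G/C$. Moreover, $u_k$ converges to a fixed point and $z_k$ to a minimizer of (1).*

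*In particular, clipped ADMM converges whenever the $f_i$ are real-valued and (1) has a minimizer.*

*Sketch of proof.* By (5), the residual is nearly constant over most long windows. If it remains large, convexity forces a large primal-dual gap at an end of each such window. We show that this gap is bounded on average, without knowing beforehand that the iterates are bounded. The argument uses one potential per user, weighted by that user's current clipping factor. See Appendix B. ∎

**Remark 2 (The exponent 2 is optimal).** Take $n=1$ and two lines through the origin of $\mathbb R^2$ at a small angle $\vartheta$. Let $r$ be the indicator of one line and $f_1$ be $L$ times the distance to the other. Choose $\|u_0\|=D=\gamma L=2C/\sin\vartheta$. On the ball of radius $D$, the operator $R$ is a rotation by $2\vartheta$. Thus $G=3C$, $\|y_k\|=\|u_k\|\sin\vartheta$ and $\|u_k\|\cos\vartheta\le\|u_{k+1}\|\le\|u_k\|$. Clipping lasts for $\Omega(D^2/C^2)$ iterations.

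### 5.2 Divergence under Constraints

Ordinary ADMM converges as soon as a fixed point exists. For clipped ADMM, the finiteness assumption cannot be removed.

**Theorem 3 (Divergence of clipped ADMM).** *Let $n=4$ and $p=23$. For every $\lambda\in(0,1)$ and $\gamma,C>0$, there exist indicators $f_1,\dots,f_4$ of linear subspaces, a closed convex $r\ge0$ that vanishes near the origin, and a point $u_0$, such that $u^*=0$ is a fixed point and yet:*

1. *three users are clipped at every iteration;*
2. *every $z_k$ is at distance at least $C$ from the feasible set;*
3. *$\|u_k\|=\Theta(k)$ and $\|z_k\|=\Theta(k^{\log_32})$.*

*Sketch of proof.* Three users follow the same asymmetric loop, a third of a period apart. Because the loop is asymmetric, the time average of a clipped residual can point *against* the time average of the residual, so the multipliers drift in the wrong direction. The bias that gradient clipping creates across users thus reappears across time.

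By (5), an oscillation can persist only if it slows down. We use clipping a second time, to move the oscillation repeatedly to half its frequency. Finally, we show that the resulting points and subgradients belong to one convex regularizer. The fourth user supplies the slack that absorbs all approximation errors. See Appendix C. ∎

**Corollary 1 (Dependence on $L$).** *There are problems with $L$-Lipschitz losses, with $D$ and $G$ independent of $L$, on which clipping lasts for $\Omega(L)$ iterations as $L\to\infty$.*

*Proof.* In Theorem 3, replace each indicator by $L$ times the distance to its subspace. The origin remains a fixed point. The proximal steps are unchanged as long as $\|2z_k-u_{k,i}\|\le\gamma L$, and the left side is $O(k+1)$. ∎

By contrast, the residual of unclipped ADMM falls below $C$ within $O(1+D^2/C^2)$ iterations, regardless of $L$.

## 6 Conclusion

Clipping the ADMM residual keeps the solutions in place. For real-valued convex losses it also preserves convergence, with no tuning and no added error feedback. Constraints can safely be placed in the regularizer, but constraints placed in the users' losses can cause divergence.

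Our results assume full participation, and Theorems 2 and 3 concern the noiseless iteration. Random user sampling, for which (5) is unavailable, remains open. At fixed $D$, there is also a gap between the lower bound $\Omega(L)$ and the upper bound $O(L^2)$.

## A Analysis of the General Clipped Iteration

### A.1 Proof of Lemma 1

Expanding $\|v^+-v-2\Delta\|^2\le\tau^2\|v^+-v\|^2$ with $v^+-v=-2\lambda w$ gives
$$\langle w,\Delta\rangle\le-\frac{1}{2\lambda}\|\Delta\|^2-\frac{\lambda(1-\tau^2)}2\|w\|^2 .$$
Since $\nabla H=\operatorname{Clip}$ is 1-Lipschitz,
$$H(F(v^+))\le H(F(v))+\langle\operatorname{Clip}(F(v)),\Delta\rangle+\tfrac12\|\Delta\|^2.$$
Combining the two proves the first claim. Taking $v=u_k$ and $w=\operatorname{Clip}(y_k)$ gives (5). ∎

### A.2 Proof of Theorem 1

We subtract a filtered version of the noise. Let $e_0=0$ and $e_{k+1}=(1-\lambda)e_k+\lambda\eta_{k+1}$, so that $\mathbb E\|e_k\|^2\le\lambda np\sigma^2$. The sequence $v_k=u_k-e_k$ satisfies
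$$v_{k+1}=v_k-2\lambda w_k,\qquad w_k=\operatorname{Clip}(y_k)-e_k/2 .$$
Both $F$ and $\operatorname{Clip}$ are 1-Lipschitz, so $\|\operatorname{Clip}(F(v_k))-w_k\|\le\frac32\|e_k\|$. Lemma 1 and Young's inequality yield
$$H(F(v_{k+1}))\le H(F(v_k))-\frac{\lambda(1-\tau^2)}{2}\|w_k\|^2+\frac{9\lambda}{8(1-\lambda)}\|e_k\|^2 .$$
Summing over $k$,
$$\frac1K\sum_{k<K}\mathbb E\|w_k\|^2\le\frac{2H_0}{\lambda(1-\tau^2)K}+\frac{9\lambda np\sigma^2}{4(1-\lambda)(1-\tau^2)}.$$
We conclude using $\min(C,\|y_k\|)^2\le\|\operatorname{Clip}(y_k)\|^2\le2\|w_k\|^2+\frac12\|e_k\|^2$ and $\|y_k\|\ge\frac{1-\tau}2\|u_k-u^*\|$. ∎

## B Convergence of Clipped ADMM (Theorem 2)

We write $z_k,x_k,g_k,s_k$ for the quantities of Section 3.2 evaluated at $u_k$.

**Step 1: Normalization.** Replacing each function $f$ in (1) by $\gamma f(C\,\cdot)/C^2$ and $u$ by $u/C$, we may assume $\gamma=C=1$. Next, replace $u$ by $u-u^*$, replace $f_i$ by $f_i(z^*+\cdot)-f_i(z^*)-\langle g_i^*,\cdot\rangle$, and do the same for $r$ with $s^*$. This leaves the residuals unchanged.

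Now $u^*=0$, the functions $f_i,r$ and their conjugates $f_i^*,r^*$ are nonnegative, and $f_i\le4LG$ on the ball of radius $2G$. Let $Q=1+D+L$. All hidden constants below depend only on $n,\lambda,G$.

By (5), we have $\|y_{k,i}\|\le H_0+\frac12\le G$ and $\sum_k\|y_{k+1}-y_k\|^2=O(1)$. With $m_{k,i}=\max(1,\|y_{k,i}\|)\in[1,G]$, the update reads
$$u_{k+1,i}-u_{k,i}=-2\lambda y_{k,i}/m_{k,i}.$$
Since $z,x,y,g$ are Lipschitz functions of $u$, their one-step increments are $O(1)$.

**Step 2: A gap that controls the multipliers.** Define
$$T_k=\langle x_k,g_k\rangle+n\langle z_k,s_k\rangle=\sum_i\big[f_i(x_{k,i})+f_i^*(g_{k,i})\big]+n\big[r(z_k)+r^*(s_k)\big],$$
and set
$$a_{k,i}=\langle z_k,y_{k,i}\rangle,\qquad b_{k,i}=f_i^*(g_{k,i})\in[0,T_k],\qquad S_k=\sum_ia_{k,i}.$$
The bound on $f_i$ gives $f_i^*(g)\ge2G\|g\|-4LG$. Also, (3) gives $S_k=T_k+\langle y_k,g_k\rangle$. Hence
$$|S_k-T_k|\le G\sum_i\|g_{k,i}\|\le\tfrac12T_k+2nLG.\tag{6}$$
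Since $\|z_k\|=O(Q+k)$, we obtain the crude bound $O(Q+k)$ for $a_k$ and $S_k$, and then by (6) for $T_k$ and $b_k$.

**Step 3: The gap is bounded on average.** Consider the potentials
$$c_{k,i}=\tfrac12\|z_k\|^2+a_{k,i}-b_{k,i}.$$
Write $\Delta$ for the increment from $k$ to $k+1$. Since $x_{k,i}\in\partial f_i^*(g_{k,i})$,
$$\langle x_{k,i},\Delta g_i\rangle\le\Delta b_i\le\langle x_{k+1,i},\Delta g_i\rangle,$$
so $\Delta b_i=\langle z_k,\Delta g_i\rangle+O(1)$. Using (3),
$$\Delta c_i=\langle z_k,\Delta z+\Delta y_i-\Delta g_i\rangle+O(1)=\langle z_k,\Delta u_i\rangle+O(1)=-\frac{2\lambda}{m_{k,i}}a_{k,i}+O(1).\tag{7}$$

Let $d_k\in\mathbb R^n$ be the vector $c_k$ minus its mean. Then $\|d_k\|=O(Q+k)$, and $a_k=d_k+O(T_k+Q)$ by (6). Centering is an orthogonal projection, so (7) implies
$$\|d_{k+1}\|\le\kappa\|d_k\|+O(T_k+Q),\qquad\kappa=\max(|1-2\lambda|,|1-2\lambda/G|)<1.$$
With $\Sigma_K=\sum_{k<K}T_k$, it follows that $\sum_{k\le K}\|d_k\|=O(\Sigma_K+QK)$.

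Now let $\pi_{k,i}=m_{k,i}/\sum_jm_{k,j}$ and $V_k=\langle\pi_k,c_k\rangle$. These weights cancel the denominators in (7). The entries of $\Delta\pi$ sum to zero, so
$$\Delta V=-\frac{2\lambda S_k}{\sum_jm_{k,j}}+O(1)+\langle\Delta\pi,d_{k+1}\rangle\le-\frac{\lambda T_k}{nG}+O(Q)+O\big(\|\Delta y\|\,\|d_{k+1}\|\big).$$
We have $V_0=O(Q^2)$ and $V_K\ge-O(Q+K)$. Sum over $k<K$ and use $\|\Delta y\|\le\epsilon+\|\Delta y\|^2/\epsilon$ for $\epsilon\in(0,1)$:
$$\frac{\lambda}{nG}\Sigma_K\le O(Q^2+QK)+\epsilon\,O(\Sigma_K+QK)+\epsilon^{-1}O(Q+K).$$
Taking $\epsilon$ to be a small constant gives
$$\Sigma_K=O(Q^2+QK).\tag{8}$$

**Step 4: Persistent clipping forces a large gap.** Let $k=j+N$ with $N\ge1$. Convexity, nonnegativity and (3) give
$$T_j\ge\langle g_k,x_j-x_k\rangle+n\langle s_k,z_j-z_k\rangle=\sum_i\langle y_{k,i},z_j-z_k\rangle-\langle g_k,y_j-y_k\rangle .$$
Substituting $z=u_i+g_i-y_i$ and using (6), we get
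$$\langle y_k,u_j-u_k\rangle\le O(T_j+T_k+Q).\tag{9}$$
On the other hand, $H_l\le\langle\operatorname{Clip}(y_l),y_l\rangle$, so the smoothness of $H$ gives
$$\langle\operatorname{Clip}(y_l),y_k\rangle\ge H_k-\tfrac12\|y_k-y_l\|^2 .$$
For $j\le l<k$, (5) and Cauchy–Schwarz give $\|y_k-y_l\|^2\le O(N)(H_j-H_k)$. Summing over $l$,
$$\langle y_k,u_j-u_k\rangle\ge2\lambda NH_k-O(N^2)(H_j-H_k).\tag{10}$$

**Step 5: Conclusion.** Suppose that $H_{K-1}>1/2$ and $K\ge2N$. Combine (9) and (10) and sum over $0\le j<K-N$. Since $\sum_j(H_j-H_{j+N})\le NH_0$, (8) gives a constant $c_0\ge1$ such that
$$\lambda NK/2\le c_0(N^3+Q^2+QK).$$
Choosing $N=\lceil4c_0Q/\lambda\rceil$ yields $K=O(Q^2)$. Hence $H_k\le1/2$ for all $k\ge K_0$, with $K_0=O(Q^2)$. From then on no user is clipped, and the Krasnosel'skii–Mann theorem applies.

The last claim of the theorem follows because real-valued convex functions are Lipschitz on bounded sets. ∎

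## C Divergence of Clipped ADMM (Theorem 3)

By scaling, assume $\gamma=C=1$. Auxiliary symbols are local to this appendix. Users are indexed by $j$, the letter $i$ is the imaginary unit, and $\mathbb C$ is identified with the Euclidean plane.

We prescribe a trajectory and then interpolate a convex function through it, a classical technique (Rockafellar, 1966; Taylor et al., 2017). The design of the trajectory borrows the ideas of three-phase cancellation and parametric resonance.

### C.1 A Path of Loops

For real parameters $\alpha,\beta,b,v,w,\psi_1,\psi_2$, consider the loops
$$\varphi(\theta)=\big(\alpha+\beta e^{2i\theta},\ be^{2i\theta},\ v\cos\theta+iw\sin\theta\big)\in\mathbb C^3,\qquad\psi(\theta)=\big(\psi_1e^{i\theta},\psi_2e^{2i\theta}\big)\in\mathbb C^2 .$$
The pair $(\psi,\varphi)$ will be a clipped residual, and its norm before clipping will be about $m+2\zeta\cos2\theta$, for two more real parameters $m,\zeta$.

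All parameters depend on $\tau\in[0,1]$. Set
$$M=m+\tfrac13,\qquad e=\psi_1^2+\psi_2^2,\qquad\omega=Me,\qquad\Lambda=M\omega^2,$$
$$\Gamma_1(\tau,\tilde\tau)=\tfrac12[(m+\zeta)v](\tau)\,v(\tilde\tau)+\tfrac12[(m-\zeta)w](\tau)\,w(\tilde\tau),$$
$$\Gamma_2(\tau,\tilde\tau)=[m\beta+\zeta\alpha](\tau)\,\beta(\tilde\tau)+[mb](\tau)\,b(\tilde\tau),$$
and $E_h(\tau)=\Gamma_h(\tau,\tau)$ for $h=1,2$. In this subsection a prime denotes $d/d\tau$.

**Lemma 2.** *There exist $c<0$ and smooth parameters, constant near $\tau=0$ and near $\tau=1$, such that:*

- **(P1)** $w^2-v^2=4\alpha\beta$ *and* $\alpha^2+\beta^2+b^2+\frac12(v^2+w^2)=1-e$. *Moreover,* $e\in[0.4,0.5]$ *and* $m\pm2\zeta\in[1.4,2.6]$.
- **(P2)** $m\alpha+\zeta\beta=c$.
- **(P3)** $E_h=M\psi_h^2$ *and* $2\Lambda\,\partial_2\Gamma_h(\tau,\tau)=(\Lambda E_h)'$ *for* $h=1,2$.
- **(P4)** $\min(E_1,E_2)=O(|\alpha\beta|)$.
- **(P5)** *At* $\tau=0$, $\beta=\zeta=v=w=\psi_1=0$. *At* $\tau=1$, $\beta=\zeta=b=\psi_2=0$ *and* $v=w=b(0)$. *Each of* $\alpha,m,e$ *takes the same value at both ends.*
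- **(P6)** $|\alpha|\le|c|$, *and* $\alpha=|c|$ *outside a set of measure* $1/20$.

By (P1), $\|\varphi(\theta)\|^2=1-e$ and $\|\psi(\theta)\|^2=e$ for every $\theta$.

*Proof.* **Step 1: The parameters $m$ and $e$.** Impose
$$m=\tfrac{27}{13}-\tfrac e6,\qquad m(1-e)-Me=c\alpha.\tag{11}$$
As a function of $e$, the left side of the second equation has a simple zero at $e=6/13$, where $m=2$. For small $|c|$ and $|\alpha|\le|c|$, (11) therefore defines $e,m,\omega,\Lambda$ as analytic functions of $c\alpha$, within $O(c^2)$ of their values at zero.

The function $m\alpha-c$ has derivative $2+O(c^2)$ in $\alpha$, and a single zero $\alpha_0\in(c,0)$.

**Step 2: Five arcs.** On the first four arcs, $b>0$ is determined by the second equation of (P1).

1. Keep $\alpha=\alpha_0$ and $\beta=v=w=0$, and move $\zeta$ from $0$ to $-1/4$.
2. Let $\alpha=\alpha_0\cos^2\vartheta$ for $\vartheta\in[0,\pi/2]$. Determine $\zeta$ by keeping $\Lambda(m+\zeta)$ constant, and $\beta$ by (P2). Set $w=0$ and $v=2\sqrt{-\alpha\beta}$.
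3. Let $\alpha=|c|\vartheta^2$ for $\vartheta\in[0,1]$. Determine $\zeta$ by keeping $\Lambda(m-\zeta)$ constant, and $\beta$ by (P2). Set $v=0$ and $w=2\sqrt{\alpha\beta}$.
4. Retrace arcs 3, 2 and 1.
5. Keep $\alpha=\alpha_0$ and $\zeta=0$. With $b_0=b(0)$ and $\vartheta\in[0,\pi/2]$, set
$$\beta=\tfrac12\sin^2\vartheta\cos^2\vartheta,\qquad b=\cos\vartheta\sqrt{b_0^2-\tfrac14\sin^4\vartheta\cos^2\vartheta},$$
$$v=\sin\vartheta\sqrt{b_0^2+|\alpha_0|\cos^2\vartheta},\qquad w=\sin\vartheta\sqrt{b_0^2-|\alpha_0|\cos^2\vartheta}.$$

On arcs 2 and 3, $\zeta=-1/4+O(c^2)$, and $\beta=O(|c|)$ is $\alpha-\alpha_0$ times a positive analytic function. Hence $v$ and $w$ are smooth in $\vartheta$. On arcs 1 to 4, $b^2=7/13+O(c^2)$, $E_2>0$, and $E_1$ is a positive smooth multiple of $v^2$ or $w^2$. On arc 5, $E_1=mb_0^2\sin^2\vartheta$ and $E_2=mb_0^2\cos^2\vartheta$. So (P4) holds, and $\psi_h:=\sqrt{E_h/M}$ is smooth on each arc.

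Properties (P1) and (P2) hold by construction for small $|c|$. They give $E_1+E_2=m(1-e)-c\alpha=\omega$, so indeed $\psi_1^2+\psi_2^2=e$.

Reparametrize each arc to be constant near its ends, concatenate the arcs, and pause at the end of arc 3 for a time $19/20$. This gives smoothness, (P5) and (P6).

**Step 3: The derivative condition.** For $h=1$, the second part of (P3) is equivalent to
$$(\Lambda(m+\zeta))'v^2+(\Lambda(m-\zeta))'w^2=0,$$
which holds on every arc. It remains to check the sum over $h$. By (P1), (P2) and (11),
$$\partial_2(\Gamma_1+\Gamma_2)(\tau,\tau)=-\tfrac12me'-c\alpha'=\tfrac12me'-m'(1-e)+\omega'.$$
On the other hand, $(\Lambda\omega)'/(2\Lambda)=\frac12m'e+\frac32\omega'$. Since $\omega'=m'e+(m+\frac13)e'$, the difference is $-m'-e'/6=0$. ∎

### C.2 Reference Curves

Let $\rho=\log_32\approx0.631$ and $\delta=1/20$. We will use
$$2\rho>1+\delta,\qquad\rho+6\delta<1 .$$

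*Stage* $\ell\ge0$ is the time interval $[3^\ell,3^{\ell+1}]$. During this stage, evaluate the parameters at $\tau=\log_3t-\ell$, and let the phase $\theta$ advance at speed $\dot\theta=2^{-\ell}\omega=\Theta(t^{-\rho})$. A dot denotes $d/dt$. The $q$-th time derivative of each parameter is $O(t^{-q})$.

Let $X=\omega\frac{d}{dt}(E_1/\omega)$. A nonnegative $C^2$ function on $\mathbb R$ satisfies $|f'|^2\le2f\sup|f''|$ (Glaeser, 1963). Apply this to $E_1/\omega$ and $E_2/\omega=1-E_1/\omega$, as functions of $\tau$ extended by constants. With (P4), we get $X=O(|\alpha\beta|^{1/2}/t)$.

Define the correction
$$\xi=-\frac{X}{2\dot\theta}\cdot\frac{\alpha\beta}{(\alpha\beta)^2+t^{-4\delta}}.$$
Its second factor is $\operatorname{Re}\,(\alpha\beta+it^{-2\delta})^{-1}$. Hence its $q$-th derivative is $O(t^{\rho-1-q+2\delta(q+1)})$ for $q\le2$. Considering the cases $|\alpha\beta|\le t^{-2\delta}$ and $|\alpha\beta|>t^{-2\delta}$ separately, we also get
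$$X+2\dot\theta\alpha\beta\xi=\frac{Xt^{-4\delta}}{(\alpha\beta)^2+t^{-4\delta}}=O(t^{-1-\delta}).\tag{12}$$

For $j=1,2,3$, let $\chi_j=(-1)^\ell2\pi j/3$ and define
$$\varphi_j(t)=\varphi(\theta+\chi_j),\qquad\mu_j(t)=m+2\operatorname{Re}\big[(\zeta+i\xi)e^{2i(\theta+\chi_j)}\big],\qquad Y_j=\mu_j\varphi_j .$$
We write $\psi(t)$ for $\psi(\theta(t))$.

At each change of stage, halve $\theta$, swap the last two coordinates of $\varphi$, and swap the two coordinates of $\psi$. By (P5) and $-2\chi_j\equiv\chi_j \pmod{2\pi}$, the formulas of consecutive stages, with parameters extended by constants, agree on a neighborhood of their junction of length $\Theta(t)$. Thus the curves are smooth, and a single formula is valid on any interval of length $o(t)$ around $t$.

For large $t$ we have $\mu_j\in[1.3,3]$. The first and second derivatives of $\psi,\varphi_j,\mu_j$ are $O(t^{-\rho})$ and $O(t^{-2\rho})$. Summing over the three phases gives
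$$\sum_{j\le3}\mu_j=3m,\qquad\sum_{j\le3}\operatorname{Re}(Y_j)_1=3(m\alpha+\zeta\beta)=3c.\tag{13}$$

**Lemma 3.** *Let*
$$\kappa(t,t')=\Big\langle\psi(t),\frac{d(M\psi)}{dt}(t')\Big\rangle+\frac13\sum_{j\le3}\langle\dot Y_j(t),\varphi_j(t')\rangle .$$
*For large $t$ and $|t-t''|\le t^{1-\delta}$, we have $\int_{t''}^t\kappa(t,t')\,dt'=O(|t-t''|\,t^{-1-\delta})$.*

*Proof.* Expand $\langle Y_j(t),\varphi_j(t')\rangle$ in powers of $e^{i\chi_j}$. Only the powers $0,\pm2,\pm4$ occur, and the nonzero ones vanish when summed over $j$. What remains is
$$\frac13\sum_j\langle Y_j(t),\varphi_j(t')\rangle=c\,\alpha(t')+\sum_{h=1}^2\operatorname{Re}\Big[e^{ih(\theta(t)-\theta(t'))}\big(\Gamma_h+i\xi(t)I_h\big)\Big],$$
where $\Gamma_h$ is now a function of $(t,t')$, and
$$I_1=\tfrac12\big(v(t)v(t')-w(t)w(t')\big),\qquad I_2=\alpha(t)\beta(t').$$
Let $N_h=\psi_h(t)M(t')\psi_h(t')$. Differentiating gives $\kappa=\sum_h\operatorname{Re}[e^{ih(\theta(t)-\theta(t'))}K_h]$, with
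$$K_h=ih\big[\dot\theta(t)\Gamma_h-\dot\theta(t')N_h\big]+\partial_t\Gamma_h+\partial_{t'}N_h-h\dot\theta(t)\xi(t)I_h+i\,\partial_t\big(\xi(t)I_h\big).$$

At $t'=t$, (P3) states that
$$\Gamma_h=N_h=E_h,\qquad\partial_{t'}\Gamma_h=\partial_{t'}N_h+E_h\dot\omega/\omega .$$
So the square bracket and its $t'$-derivative both vanish there. Also, $\partial_t\Gamma_h+\partial_{t'}N_h=\omega\frac d{dt}(E_h/\omega)$, which is $X$ for $h=1$ and $-X$ for $h=2$. Since $I_1(t,t)=-2\alpha\beta$ and $I_2(t,t)=\alpha\beta$, (12) gives
$$K_h(t,t)=\pm(X+2\dot\theta\alpha\beta\xi)+O(t^{-1-\delta})=O(t^{-1-\delta}).$$

For $|t'-t|\le t^{1-\delta}$, the second $t'$-derivative of the bracket is $O(t^{-\rho-2})$. The other terms have $t'$-derivative $O(t^{-2+2\delta})$. Hence $\partial_{t'}K_h=O(t^{-1-\delta-\rho})$.

We integrate the contribution of $K_h(t,t)$ directly. For $K_h(t,t')-K_h(t,t)$, we integrate by parts against $e^{-ih\theta(t')}$, using $1/\dot\theta=O(t^\rho)$ and $\ddot\theta/\dot\theta=O(1/t)$. Both contributions are $O(|t-t''|t^{-1-\delta})$. ∎

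### C.3 The Users' Iterates

Write $\mathbb R^{23}=Z\oplus W_1\oplus W_2\oplus W_3\oplus W_4$, with $Z=\mathbb C^2$, $W_1=W_2=W_3=\mathbb C^3$ and $W_4=\mathbb R$. Let $\Pi_j$ and $\Pi_j^\perp$ be the projections onto $W_j$ and $W_j^\perp$, and let $f_j$ be the indicator of $W_j^\perp$.

With $\nu(t)=t^{-\delta/4}$ and a large $t_0$, prescribe
$$z(t)=\Big(-\int_1^t\psi,\ Y_1(t),\ Y_2(t),\ Y_3(t),\ \nu(t)\Big),\qquad t_k=t_0+2\lambda k,\qquad z_k=z(t_k).$$
Let the users run their exact clipped updates against this sequence:
$$y_{k,j}=\Pi_jz_k+\Pi_j^\perp(u_{k,j}-z_k),\qquad u_{k+1,j}=u_{k,j}-2\lambda\operatorname{Clip}(y_{k,j}).$$
We start from $u_{0,j}=\Pi_j^\perp z_0+\mu_j\psi(t_0)$, where $\mu_4=1$.

Consider the reference residuals $y_j^\circ=\Pi_jz+\mu_j\psi$. For $j\le3$, $y_j^\circ$ has norm $\mu_j\ge1.3$ and clips to $(\psi,\varphi_j)\in Z\oplus W_j$. For $j=4$, it equals $(\psi,\nu)$ and has norm at most $0.8$. In both cases, $\operatorname{Clip}$ is smooth nearby.

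The error $\epsilon_{k,j}=y_{k,j}-y_j^\circ(t_k)\in W_j^\perp$ starts at zero and satisfies
$$\epsilon_{k+1,j}=P_j(t_k)\epsilon_{k,j}+d_j(t_k)+O(\|\epsilon_{k,j}\|^2),\tag{14}$$
where $P_j=I-2\lambda(I-\psi\psi^\top)/\mu_j$ for $j\le3$, $P_4=(1-2\lambda)I$, and
$$d_j(t)=-2\lambda\psi(t)-\big[\Pi_j^\perp z+\mu_j\psi\big]_t^{t+2\lambda}.$$
We have $\|P_j\|\le\max(|1-2\lambda|,1-\lambda/3)<1$. Moreover, $\dot P_j$ and $d_j$ are $O(t^{-\rho})$, and $\dot d_j=O(t^{-2\rho})$.

For $t_0$ large, induction in (14) gives $\epsilon_{k,j}=O(t_k^{-\rho})$. Fix such a $t_0$. Subtracting consecutive instances of (14) gives
$$\epsilon_{k+2,j}-\epsilon_{k+1,j}=P_j(t_{k+1})(\epsilon_{k+1,j}-\epsilon_{k,j})+O(t_k^{-2\rho}),$$
so these increments are $O(t_k^{-2\rho})$.

Let $s_k=\bar u_k-z_k$. Since $\sum_{j\le4}\mu_j=3M$,
$$4s_k=3M\psi(t_k)+\sum_j\epsilon_{k,j}+\sum_j\Pi_j(u_{k,j}-z_k).$$
Let $\hat z,\hat s$ be the piecewise linear interpolations of $z_k,s_k$ at the times $t_k$. The estimates above give:

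| Component | $d\hat z/dt$ | $4\,d\hat s/dt$ |
|---|---|---|
| $Z$ | $-\psi+O(t^{-\rho})$ | $3\,d(M\psi)/dt+O(t^{-2\rho})$ |
| $W_j$, $j\le3$ | $\dot Y_j+O(t^{-2\rho})$ | $-\varphi_j+O(t^{-\rho})$ |
| $W_4$ | $(1+o(1))\dot\nu$ | $-(1+o(1))\nu$ |

### C.4 Construction of the Regularizer

It remains to find $r$ with $s_k\in\partial r(z_k)$. Define
$$B(t,t')=\int_{t'}^t\Big\langle\frac{d\hat z}{dt}(a),\ \hat s(a)-\hat s(t')\Big\rangle\,da=B_0(t,t')+B_4(t,t'),$$
where $B_4$ is the contribution of $W_4$. The remainder $B_0$ uses the inner product $\langle\cdot,\cdot\rangle_0$ over the other components.

**Step 1: Nearby times.** When $t'=\Theta(t)$, the table gives
$$\Big\langle\frac{d\hat z}{dt}(t),\frac{d\hat s}{dt}(t')\Big\rangle_0=-\tfrac34\kappa(t,t')+O(t^{-2\rho}).$$
Let $T=\max(t,t')$. If $|t-t'|\le\min(t,t')^{1-\delta}$, then Lemma 3 and $2\rho>1+\delta$ imply
$$B_0(t,t')=O\big((t-t')^2\,T^{-1-\delta}\big).\tag{15}$$

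**Step 2: Growth of the curves.** Integrate $\psi$ by parts twice on each stage. The leading boundary terms cancel at the junctions. Up to the order of the coordinates, this gives
$$\int_1^t\psi=\Big(\frac{\psi_1e^{i\theta}}{i\dot\theta},\frac{\psi_2e^{2i\theta}}{2i\dot\theta}\Big)+O(t^{2\rho-1}),\qquad\text{so}\qquad\|z(t)\|=\Theta(t^\rho).\tag{16}$$
Likewise, the oscillating part of $\varphi_j$ has integral $O(t^\rho)$. With $A(t)=\int_1^t\alpha$, and since $1-\rho<\rho$, the table yields
$$4\Pi_j\hat s(t)=-A(t)\,(1,0,0)+O(t^\rho)\qquad(j\le3).\tag{17}$$
By (P6), the times in $[1,t]$ at which $\alpha\ne|c|$ have measure at most $\frac{\ln3}{20}\sum_{3^\ell\le t}3^{\ell+1}\le t/4$. Therefore $A(t)\ge|c|(t/2-1)$.

The $Z$-component of $\hat s$ and the $W_j$-components of $\hat z$ are bounded. Using (13), we conclude that for all $t,t'\le T$,
$$\langle\hat z(t),\hat s(t')\rangle_0=\tfrac34|c|\,A(t')+O(T^\rho).\tag{18}$$

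**Step 3: Distant times.** Suppose $|t-t'|>\min(t,t')^{1-\delta}$, which implies $|t-t'|\ge(T/2)^{1-\delta}$. Partition the interval between $t$ and $t'$ from its left end by the steps $a\mapsto a+a^{1-\delta}$, shortening the last step if needed. There are $O(T^\delta)$ pieces. List their endpoints in order as $t'=a_0,\dots,a_N=t$. Then
$$B_0(t,t')=\sum_{q<N}\Big[B_0(a_{q+1},a_q)+\big\langle\hat z(a_{q+1})-\hat z(a_q),\ \hat s(a_q)-\hat s(t')\big\rangle_0\Big].$$
By Step 1, the first terms sum to $O(|\int_{t'}^t a^{-2\delta}da|)=O(|t-t'|T^{-2\delta})$. By (18), the second terms sum to $O(T^{\rho+\delta})=O(T^{1-3\delta})$. Both totals are $O((t-t')^2T^{-1-\delta})$. So (15) holds for all large $t,t'$.

**Step 4: The fourth user absorbs the error.** For either order of $t$ and $t'$, $B_4(t,t')$ is the integral of $(\frac14+o(1))|\dot\nu(a)|\nu(a')$ over a triangle of area $(t-t')^2/2$. Thus
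$$B_4(t,t')=\Omega\big((t-t')^2\,T^{-1-\delta/2}\big),$$
which dominates (15). Hence there is $t_*$ such that $B(t,t')\ge0$ for all $t,t'\ge t_*$.

**Step 5: Interpolation.** Let $V_k=\int_{t_*}^{t_k}\langle d\hat z/dt,\hat s\rangle$. For $t_k,t_l\ge t_*$,
$$V_k-V_l-\langle s_l,z_k-z_l\rangle=B(t_k,t_l)\ge0.\tag{19}$$
By (15) and (16), $V_k=B_4(t_k,t_*)+O(t_k^{1-\delta})$. This is positive and of order $t_k^{1-\delta/2}$ for large $k$. By (18), $\langle z_k,s_k\rangle=\frac34|c|A(t_k)+o(t_k)$. So there exist $k_*$ and $c'>0$, with $t_{k_*}\ge t_*$, such that
$$0\le V_k\le\langle z_k,s_k\rangle-c't_k\qquad\text{for all }k\ge k_*.\tag{20}$$
Define the closed convex function
$$r(z)=\max\Big\{0,\ \sup_{k\ge k_*}\big[V_k+\langle s_k,z-z_k\rangle\big]\Big\}.$$
Since $\|s_k\|=O(t_k)$, (20) shows that $r$ vanishes near the origin. In particular, $u^*=0$ is a fixed point.

By (19) and (20), $r(z_k)=V_k$ and $s_k\in\partial r(z_k)$ for $k\ge k_*$. Therefore $z_k=\operatorname{prox}_r(z_k+s_k)=\operatorname{prox}_r(\bar u_k)$, and $(u_k)_{k\ge k_*}$ is exactly the clipped ADMM sequence started at $u_{k_*}$.

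We now check the three claims, taking $k_*$ large enough. Users $j\le3$ have $\|y_{k,j}\|\ge1.3-o(1)>1$, so they are always clipped. The feasible set is contained in $Z$, and
$$\operatorname{dist}(z_k,Z)^2\ge\sum_{j\le3}\mu_j^2(1-e)>1 .$$
Finally, $\|z_k\|=\Theta(k^\rho)$ by (16). By (17), $\bar u_k=z_k+s_k$ has norm $\Omega(k)$, and the steps are bounded, so $\|u_k\|=\Theta(k)$. ∎
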